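# Regret Bounds for Every Cost Vector in Linear Submodular Bandits with a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Known α-regret bounds for linear submodular bandits with a per-round budget have order $d\sqrt{KT}$, where $d$ is the number of features, $K$ is the size of a largest feasible set and $T$ is the horizon. We study how far they can be improved for a given cost vector. Pack the arms, cheapest first, into successive knapsacks, and label each arm with the number of arms in its knapsack. Let $\Phi_r$ be the sum of the labels of the $d$ cheapest arms outside the first $r$ knapsacks.

For $\alpha>1/r$, we prove that every learner has α-regret $\Omega(\sqrt{T\Phi_r})$, provided that $d$ and $\Phi_r$ exceed a constant and $T\ge\Phi_r$. For $\alpha<1/(r+\frac{e}{e-1})$ and large $T$, a learner with unrestricted computation attains this rate up to logarithmic factors. It follows that, for fixed $\alpha<1-1/e$ and large $d$, $\Phi_0$ and $T$, the rate $\sqrt{T\Phi_0}$ is optimal up to logarithmic factors among bounds that do not increase when costs are raised.

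## Introduction

A bandit learner pays for the information it collects, and regret measures this payment. When several arms are played together, the payment depends on which combinations are allowed. Regret bounds usually describe the allowed combinations by one number, the size $K$ of the largest.

Diversified recommendation is a standard example. Yue and Guestrin (2011) model a user's utility as an unknown combination of $d$ known submodular functions. Yu, Fang, and Tao (2016) add a cost for each article, such as its reading time, and a budget $B$ for each round. They state α-regret bounds of order $d\sqrt{KT}$, up to logarithms, for $\alpha=1-1/e$ and $\alpha=(1-1/e)/2$.

The costs enter these bounds only through $K$, so a knapsack is treated as a cardinality constraint. Yet $K$ depends only on the cheapest articles. It says nothing about how many other articles compete for the budget, or how many of those can be tried at once.

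In this paper, we fix an arbitrary cost vector and bound its minimax α-regret from both sides. Two effects appear. First, each arm contributes according to the number of similarly priced arms that fit in one budget. Second, roughly the cheapest $1/\alpha$ budgets' worth of arms need not be learned at all. The table shows three cost vectors with the same $K$. It takes $\alpha=(1-1/e)/2$, large $d$ and $T$, and $m\ge d$ arms, with $K$ at most a small fraction of $m$. Logarithms are omitted.

| Costs | Earlier bound | Minimax α-regret |
|---|---|---|
| All equal to $B/K$ | $d\sqrt{KT}$ | $\sqrt{dKT}$ |
| Independent and uniform on $[0,1]$, with $B\ge1$ | $d\sqrt{KT}$ | $\sqrt{\min(d,K)KT}$ |
| $K$ arms cost $B/K$ and the others cost $B$ | $d\sqrt{KT}$ | $\sqrt{dT}$ |

Our lower bound covers every $\alpha\in(0,1]$. Our upper bound requires $\alpha<1-1/e$ and makes no claim about running time. At a fixed α the two bounds omit different numbers of knapsacks, so they can differ when the knapsack sizes drop sharply near index $1/\alpha$.

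We begin with related work and the definitions. We then describe the learner, state and prove the two bounds, and apply them to random reading times.

## Related Work

The bounds of Yue and Guestrin (2011) and Yu, Fang, and Tao (2016) were extended to several knapsacks and a $k$-system by Takemori et al. (2020), again with order $d\sqrt{KT}$. Chen and Crawford (2024) study sample complexity under the same linear structure. Tajdini, Jain, and Jamieson (2024) prove lower bounds for submodular bandits with a cardinality constraint, full-bandit feedback and a greedy benchmark. A lower bound against that benchmark does not imply one for α-regret.

More is known about additive rewards and exact regret. Kveton et al. (2015) show that $\sqrt{mKT}$ is the rate, up to logarithms, for the worst family of feasible sets. Wen, Han, and Zhou (2025) give a lower bound of order $\sqrt{dKT}$ with linear features. Wagenmaker, Katz-Samuels, and Jamieson (2021) use experimental design to adapt to the geometry of a given action set. We know of no earlier α-regret bounds that match for prescribed nonuniform costs.

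Our learner uses several known ideas. Sampling arms in inverse proportion to cost appears in Streeter and Golovin (2008), and the randomly read table comes from Streeter, Golovin, and Krause (2009). Guessing a marginal value and taking the cheapest arm that reaches it follows the offline algorithms of Badanidiyuru and Vondrák (2014) and Ene and Nguyen (2019). Exponential weights with least-squares estimates is due to Dani, Hayes, and Kakade (2007), and Bartlett et al. (2008) add a variance bonus. Our lower bound uses a change of measure in the style of Auer et al. (2002).

## Problem Definition

The arms are $E=\{1,\dots,m\}$, with costs $0<c_1\le\dots\le c_m\le B$. A set $A$ is feasible if $c(A)=\sum_{a\in A}c_a\le B$. The learner knows monotone submodular functions $F_1,\dots,F_d$ with $F_i(\emptyset)=0$. The utility is $f=\sum_iw_iF_i$ for an unknown $w\in\mathbb R_+^d$. We write
$$f(X|S)=f(X\cup S)-f(S),\qquad \Delta(a|S)=(F_i(a|S))_{i\le d}.$$
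Let $\mathrm{OPT}$ be the largest utility of a feasible set. A bound $U\ge\max(1,\mathrm{OPT})$ is known, and $m,T\ge2$.

In round $t$ the learner plays a feasible ordered list $A_t=(a_1,a_2,\dots)$ of distinct arms. For each $j$ it observes $f(a_j|\{a_1,\dots,a_{j-1}\})$ plus noise. Each noise term is centered and 1-sub-Gaussian, conditionally on the learner's choices so far and on all earlier observations.

### α-Regret

The α-regret is
$$\alpha T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^Tf(A_t).$$
Dividing by $B$ gives the expected unit-cost regret of Yu, Fang, and Tao (2016). For fixed $B,d,T,U$, let $\mathcal R_\alpha(c)$ be the minimax α-regret. The worst case is over features, weights and noise, while the costs stay fixed. The notation $\tilde\Theta$ hides powers of $\log(mT)$.

### Loads

**Definition 1.** *The load $L_1$ is the longest feasible initial segment of $E$. The load $L_2$ is the longest feasible initial segment of the remaining arms, and so on. Put $K_j=|L_j|$, with $K_j=0$ after the last load. Each arm of $L_j$ has label $K_j$. The number $\Phi_r$ is the sum of the labels of the first $d$ arms outside $L_1\cup\dots\cup L_r$, or of all such arms if fewer than $d$ remain.*

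Since the costs are sorted, $K=K_1\ge K_2\ge\cdots$. If $d\ge m$, then $\Phi_r=\sum_{j>r}K_j^2$. In general,
$$K_{r+1}\min(d,K_{r+1})\le\Phi_r\le dK_{r+1},\qquad \Phi_r\le\Phi_0\le\Phi_r+rK\min(d,K).\tag{1}$$

**Lemma 1.**

*(a) If $a\in L_j$ and $j\ge2$, then $B/c_a\le2K_{j-1}$.*

*(b) Every initial segment of $L_j$ has average cost at most $B/K_j$.*

*(c) The sum $\psi=\sum_{a\le\min(d,m)}\min(K,B/c_a)$ satisfies $\Phi_0/4\le\psi\le3\Phi_0$.*

*Proof.* The load $L_{j-1}$ together with the next arm is infeasible, and each of these $K_{j-1}+1$ arms costs at most $c_a$. This gives (a). Part (b) holds because $L_j$ is sorted and feasible.

The arms of $L_1$ contribute at most $\Phi_0$ to $\psi$. For $j\ge2$, map $L_j$ injectively into $L_{j-1}$. By (a), each remaining term is at most twice the label of its image, so these terms total at most $2\Phi_0$. Conversely, by (b), at least half of the arms in any initial segment of $L_j$ cost at most $2B/K_j$. Their terms are at least $K_j/2$. ∎

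## Algorithms

This section describes a learner for $r=0$ and $\alpha<1-1/e$. Larger $r$ will follow by a reduction. Write $\Phi=\Phi_0$. For an integer $N\ge4$, put
$$\rho=\frac{N-3}{N(N+2)},\qquad \alpha_N=\Big(1-\frac1N\Big)\big(1-(1+\rho)^{-N}\big).$$
Since $\alpha_N\to1-1/e$, we can fix $N$ with $\alpha_N>\alpha$. Set
$$h=2N^5,\qquad\gamma=\frac{\alpha(\alpha_N-\alpha)}8,\qquad q=\Big\lceil\frac{5N(h+1)+2}{\gamma}\Big\rceil.$$
These constants depend only on α. The learner works in phases. Each phase has a presumed upper bound $v$ on OPT and an accuracy $\delta=v/q$.

### Evaluation of Marginal Rewards

The subroutines receive the law of a random base set $S$. Define $g(X)=\mathbb E_Sf(X|S)$. To *measure* $X$, play a fresh copy of $S$ followed by $X\setminus S$ for $\lceil2(K+v^2)\ln(2T^2)/\delta^2\rceil$ rounds, and average the total reward of $X\setminus S$.

We also need to estimate many marginal rewards in one round. Fix a cap $b$ such that $c(S)+b\le B$ always. There are two modes.

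- In *single mode*, the admissible arms are those with $c_a\le b$, and $\kappa_a=1$.
- In *bundle mode*, the admissible arms are those with $c_a\le b/N^3$, and
$$\omega_a=\frac{c_a}b+\frac{\mathbf 1[a\in L_1]}K,\qquad\kappa_a=\frac{1-2/N}{\omega_a}.$$

Given a positive distribution $p$ on the admissible arms, let $x_a=p_a\kappa_a$ and $\nu=\lceil\max_a\kappa_a\rceil$. Draw $\nu$ positions independently of each other and of $S$. Each holds arm $a$ with probability $x_a/\nu$ and is empty with the remaining probability.

A position is *live* if the earlier positions have total cost at most $(1-1/N)b$, counting repetitions. Let $Z_j$ be the set of arms in live positions up to $j$, and let $Z=Z_\nu$. In both modes $c(Z)\le b$.

Play $S$ and append $Z\setminus S$ in order of first appearance. Let $Y_a$ be the observed reward of $a$ if it is appended, and zero otherwise. Define
$$\phi_a=\frac1\nu\sum_{j=1}^\nu\mathbb E\big[\mathbf 1[j\text{ live}]\,\Delta(a|S\cup Z_{j-1})\big],\qquad M=\sum_ax_a\phi_a\phi_a^\top.$$
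These quantities do not depend on $w$. With $M^+$ the pseudoinverse, put
$$\hat u_a=\kappa_a\phi_a^\top M^+\sum_{a'}\phi_{a'}Y_{a'},\qquad s_a=2(1+v^2)\kappa_a^2\,\phi_a^\top M^+\phi_a.$$

### Algorithm I: Find

Find looks for a cheap set whose gain reaches a target $\theta$. Let
$$W=12(1+v^2)\Phi,\qquad\eta=\frac{\delta}{8W},\qquad n_0=\Big\lceil\frac{16W\ln m}{\delta^2}\Big\rceil.$$

A *run* starts with uniform $p$ and plays $n_0$ rounds as above. After each round it multiplies $p_a$ by $e^{\xi_a}$ and normalizes, where
$$\xi_a=\begin{cases}\min(1,\ \eta\hat u_a+\eta^2s_a)&\text{if }\eta^2s_a\le1/2,\\1&\text{otherwise.}\end{cases}$$
It outputs the set $Z$ of a uniformly random round. If no arm is admissible, it outputs $\emptyset$.

A *test* at cap $b$ makes $\lceil2q\ln T\rceil$ runs and measures their outputs. If some measurement is at least $\theta-3\delta$, the test succeeds and keeps that output.

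**Algorithm 1** Find$(S,\text{mode},\theta)$

1. If $\theta=0$, return $\emptyset$.
2. Sort the caps $\ell c_a$, for $a\in E$ and integers $1\le\ell\le m+N^3$, that are at most $B-\max c(S)$. The maximum is over realizations of $S$.
3. Add a failing sentinel at the bottom and a successful sentinel at the top. By binary search with tests, find a failure immediately followed by a success.
4. Return the set kept at that success, or $\emptyset$ if it is the sentinel.

### Algorithm II: LoadGreedy

A *state* consists of a set $X_0$ and an $h\times N$ table of sets $X_{i,\tau}$, all initially empty. It defines the random set
$$A=X_0\cup\bigcup_{i=1}^hX_{i,\chi_i},$$
where the $\chi_i$ are independent and uniform on $\{1,\dots,N\}$. Let $A_{-i}$ be the same union without row $i$.

The state is filled in $N$ passes. Pass $\tau$ sets $X_{i,\tau}=\mathrm{Find}(A_{-i},\text{single},\theta)$ for $i=1,\dots,h$ in turn. It then adds $\mathrm{Find}(A,\text{bundle},\theta)$ to $X_0$. Each call has its own target $\theta$. Step 2 of Find keeps every played list and every realization of $A$ feasible.

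**Algorithm 2** LoadGreedy

For $v=U,U/2,U/4,\dots$, until the horizon ends:

1. Carry out the $N$ passes from the empty state, branching at each call over all targets in $\{0,\delta,\dots,q\delta\}$.
2. Measure every realization of every final state, with an empty base. Let $\hat A$ have the largest measurement $\hat f$.
3. If $\hat f\ge\alpha v/4$, play $\hat A$ in all remaining rounds.

## Theoretical Analysis

### α-Regret Bounds

**Theorem 1.** *Let $\alpha\in(0,1]$ and let $r>1/\alpha$ be an integer. There is $C=C(\alpha,r)$ such that, for every cost vector and budget with $d\ge C$ and $C\le\Phi_r\le T$,*
$$\mathcal R_\alpha(c)\ge\sqrt{T\Phi_r}/C.$$
*This holds with independent standard Gaussian noise and $\mathrm{OPT}\le1$. The features can be taken to be additive, or to be probabilistic coverage functions $1-\prod_{a\in A}(1-P_i(a))$ with $P_i(a)\in[0,1]$. If $T\ge d\Phi_r$, the instances also satisfy $\|w\|_2\le1$.*

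**Theorem 2.** *Let $r\ge0$ be an integer and let $0<\alpha<1/(r+\frac e{e-1})$. There is $C=C(\alpha,r)$ such that, for every cost vector and budget,*
$$\mathcal R_\alpha(c)\le C\sqrt{T\Phi_r\ln^3(mT)}+CU\Phi_r\ln^3(mT).$$

**Corollary 1.** *Fix $0<\alpha<1-1/e$ and $\beta\in(0,1]$, and let $r=\lfloor1/\alpha\rfloor+1$. Suppose that $d$ and $\Phi_0$ exceed a constant depending on α and β, and that $T\ge12U^2\Phi_0$.*

*(a) If $K_{r+1}\ge\beta K$, then $\mathcal R_\alpha(c)=\tilde\Theta(\sqrt{T\Phi_0})$.*

*(b) For every $c$, the supremum of $\mathcal R_\alpha(c')$ over all $c'$ with $c_a\le c'_a\le B$ is $\tilde\Theta(\sqrt{T\Phi_0(c)})$.*

Bounds expressed through $K$ or $B/c_1$ do not increase when costs are raised. Part (b) identifies the best bound with this property, up to logarithms.

### Proof of Theorem 1

We hide a few valuable groups of arms, with rewards proportional to cost. The next lemma shows that a learner then earns little more than it would by choosing blindly.

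Put $z_a=c_a/B$. Let $G_1,\dots,G_n$ be disjoint nonempty groups, with $n\le d$. Write $\sigma_i=\sum_{a\in G_i}z_a$ for the size of $G_i$, and $\zeta_i=\max_{a\in G_i}z_a$. Take either
$$F_i(A)=\sum_{a\in A\cap G_i}z_a\qquad\text{or}\qquad F_i(A)=1-\prod_{a\in A\cap G_i}(1-z_a).$$
The other features and their weights are zero. Independently, group $i$ is *good* with probability $\pi_i\le\pi<1$. Set $w_i=\lambda$ for good groups and $w_i=0$ otherwise. Then $\mathrm{OPT}\le\lambda$.

**Lemma 2.** *If $\lambda^2T\pi_i\zeta_i\sigma_i\le\varepsilon^2\pi$ for all $i$, then every learner's expected total reward is at most $(1+\varepsilon)^2\pi\lambda T/(1-\pi)$.*

*Proof.* Let $Q_i=\sum_t\sum_{a\in A_t\cap G_i}z_a$. Then $Q_i\le T\sigma_i$ and $\sum_iQ_i\le T$.

Let $P_i^0$ and $P_i^1$ be the joint laws of the other weights and the history, given $w_i=0$ and $w_i=\lambda$ respectively. Changing $w_i$ shifts an observation by at most $\lambda z_a$ if $a\in G_i$, and by zero otherwise. The chain rule gives
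$$\mathrm{KL}(P_i^0\|P_i^1)\le\lambda^2\zeta_i\,\mathbb E_i^0Q_i.$$
The squared Hellinger distance $\int(\sqrt{dP_i^1}-\sqrt{dP_i^0})^2$ is at most this divergence. By the triangle inequality in $L^2$,
$$\sqrt{\mathbb E_i^1Q_i}\le\sqrt{\mathbb E_i^0Q_i}+\sqrt{T\sigma_i\,\lambda^2\zeta_i\,\mathbb E_i^0Q_i}.$$
Multiplying by $\sqrt{\pi_i}$ and squaring gives
$$\pi_i\mathbb E_i^1Q_i\le(1+\varepsilon)^2\pi\,\mathbb E_i^0Q_i\le\frac{(1+\varepsilon)^2\pi}{1-\pi}\,\mathbb EQ_i.$$
The expected reward is at most $\lambda\sum_i\pi_i\mathbb E_i^1Q_i$, so summing proves the lemma. ∎

Now write $k=K_{r+1}$ and $J=256/\alpha$. There are two cases.

**Case 1: $\Phi_r\le Jk\min(d,k)$.** Since $\alpha r>1$, we can fix $\varepsilon\in(0,1/2]$ with
$$\mu:=\alpha r(1-\varepsilon)^3-\frac{(1+\varepsilon)^2}{1-\varepsilon}>0.$$
Let $n=\min(d,k)$. We have $k^2\ge\Phi_r/J$, so a large $C$ ensures $(r+1)/n\le\varepsilon$.

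Every arm up to and including the first arm of $L_{r+1}$ has $z_a\le1/k$. Hence each of the first $r$ loads has size between $1-1/k$ and 1. Distribute their arms among $n$ groups, always adding to a group of least size. Then
$$\zeta_i\le\frac1k,\qquad\sigma_i\le\frac rn+\frac1k\le\frac{r+1}n\le\varepsilon,\qquad\sum_i\sigma_i\ge r(1-\varepsilon).$$
Choose $\pi_i=\pi=\varepsilon/(2r)$ and $\lambda^2=\varepsilon^2nk/((r+1)T)$. Lemma 2 applies.

Suppose group $i$ is good. By Markov's inequality, the other good groups have total size at most $1/2$ with probability at least $1-\varepsilon$. In that event the union of all good groups is feasible. Both types of feature satisfy $F_i(G_i)\ge1-e^{-\sigma_i}\ge(1-\varepsilon)\sigma_i$. Therefore
$$\mathbb E\,\mathrm{OPT}\ge\pi\lambda r(1-\varepsilon)^3.$$
The average α-regret is at least $\mu\pi\lambda T=\Omega(\sqrt{nkT})=\Omega(\sqrt{T\Phi_r})$.

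**Case 2: $\Phi_r>Jk\min(d,k)$.** Since $\Phi_r\le dk$, we have $d>k$ and $\Phi_r>Jk^2$. Let $D$ consist of the arms counted in $\Phi_r$ that lie outside $L_{r+1}$. Each forms its own group, so the two types of feature coincide.

Lemma 1(a) gives $1/z_a\le2k$ on $D$. Lemma 1(b) and the inequality between arithmetic and harmonic means, applied within each load, give
$$\Lambda:=\sum_{a\in D}\frac1{z_a}\ge\Phi_r-k^2\ge\frac{\Phi_r}2.$$
Choose
$$\pi_a=\frac1{4\Lambda z_a^2},\qquad\pi=\frac\alpha{128},\qquad\lambda^2=\frac{\pi\Phi_r}T.$$
Then $\pi_a\le k^2/\Lambda\le2/J=\pi$ and $\lambda^2T\pi_az_a^2\le\pi$. Lemma 2 with $\varepsilon=1$ bounds the expected reward by $8\pi\lambda T=\alpha\lambda T/16$.

Let $X$ be the total size of the good arms. We have $\mathbb EX=1/4$ and $\mathbb EX^2\le1/16+1/4$. Each arm is feasible on its own, so the good arms contain a feasible set of size at least $\min(X,1/2)\ge X-X^2/2$. Hence $\mathbb E\,\mathrm{OPT}\ge3\lambda/32$. The average α-regret is at least $\alpha\lambda T/32=\Omega(\sqrt{T\Phi_r})$.

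In both cases some weight vector attains at least the average. Also $\lambda^2\le\Phi_r/T$, which gives the stated bounds on OPT and $\|w\|_2$. ∎

### Proof of Theorem 2

We first analyze one run. In each round, let $u_a=\kappa_aw^\top\phi_a$.

**Lemma 3.** *Suppose $\mathrm{OPT}\le v$. Let $Z$ be the output of a run and $\bar u_a$ the average of $u_a$ over its rounds. Then $\mathbb E\bar u_a\le\mathbb Eg(Z)+\delta$ for every admissible arm $a$.*

*Proof.* Condition on the start of a round. The content of a position is independent of $S$ and of the earlier positions, and a repeated arm has zero marginal. Thus $\mathbb EY_a=x_aw^\top\phi_a$. Summing over arms shows that $\sum_ap_au_a$ is the expected value of $g$ at this round's set. Since $\phi_a$ lies in the range of $M$, we also have $\mathbb E\hat u_a=u_a$.

*Second moments.* Fix $a$ and put $H_{a'}=\phi_a^\top M^+\phi_{a'}$. Arm $a'$ is appended with probability at most $x_{a'}$, so
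$$\mathbb E\sum_{a'\text{ appended}}H_{a'}^2\le\sum_{a'}x_{a'}H_{a'}^2=\phi_a^\top M^+\phi_a.\tag{2}$$
Split $\sum_{a'}H_{a'}Y_{a'}$ into noise and signal. The noise part is a martingale sum, whose second moment is at most (2). The true marginals are nonnegative and sum to at most $v$. By Cauchy–Schwarz, the signal part has second moment at most $v^2$ times (2). Hence $\mathbb E\hat u_a^2\le s_a$.

The leverage scores $\ell_a=x_a\phi_a^\top M^+\phi_a$ lie in $[0,1]$ and sum to at most $d$. In both modes $\kappa_a\le2\min(K,B/c_a)$, where we use Lemma 1(a) for arms outside $L_1$. Lemma 1(c) now gives
$$\sum_ap_as_a=2(1+v^2)\sum_a\kappa_a\ell_a\le4(1+v^2)\psi\le W.$$
Moreover $0\le\eta u_a\le2\eta Kv\le1$.

*The update.* We claim that
$$\mathbb E\xi_a\ge\eta u_a,\qquad\mathbb E(\xi_a+\xi_a^2)\le\eta u_a+4\eta^2s_a.\tag{3}$$
Both inequalities are immediate when $\eta^2s_a>1/2$. Otherwise, the bound $(y-1/2)_+\le y^2/2$ gives
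$$\xi_a\ge\eta\hat u_a+\eta^2s_a-\eta^2\hat u_a^2/2,$$
which proves the first. The second follows from $\xi_a\le\eta\hat u_a+\eta^2s_a$ and $\mathbb E\xi_a^2\le2\eta^2s_a+2\eta^4s_a^2\le3\eta^2s_a$.

Since $e^y\le1+y+y^2$ for $y\le1$, comparing the weight of one arm with the total weight gives
$$\sum_t\xi_{t,a}\le\ln m+\sum_t\sum_{a'}p_{t,a'}(\xi_{t,a'}+\xi_{t,a'}^2).$$
Take expectations, apply (3), and divide by $\eta n_0$. The error term is $\ln m/(\eta n_0)+4\eta W\le\delta$. ∎

Call a target $\theta$ *attainable at $b$* if the following holds.

- In single mode, some arm $o$ has $c_o\le b$ and $g(\{o\})\ge\theta$.
- In bundle mode, some set $O$ has $c(O)\le Nb$, all its costs at most $b/N^3$, and $\rho g(O)\ge\theta$.

Attainability is preserved when $b$ increases.

**Lemma 4.** *If $\mathrm{OPT}\le v$ and $\theta$ is attainable at $b$, then a run at cap $b$ satisfies $g(Z)\ge\theta-2\delta$ with probability at least $1/q$.*

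*Proof.* Since $0\le g(Z)\le v=q\delta$, it suffices to show that $\mathbb Eg(Z)\ge\theta-\delta$. In single mode $u_o=g(\{o\})$, so this is Lemma 3.

In bundle mode, the total cost of all positions has mean at most $(1-2/N)b$ and variance at most $b^2/N^3$. By Chebyshev's inequality, each position is live with probability at least $1-1/N$. Monotonicity and submodularity give
$$\sum_{a\in O}f(a|S\cup Z_{j-1})\ge f(O|S)-f(Z_\nu|S).$$
Multiply by the indicator that $j$ is live, which is independent of $S$. Averaging over positions and rounds gives
$$\sum_{a\in O}\omega_a\mathbb E\bar u_a\ge(1-3/N)g(O)-\mathbb Eg(Z).$$
We have $\sum_{a\in O}\omega_a\le N+1$. By Lemma 3, the left side is at most $(N+1)(\mathbb Eg(Z)+\delta)$. Rearranging yields $\mathbb Eg(Z)+\delta\ge\rho g(O)\ge\theta$. ∎

*Errors.* A measurement errs if it is off by more than $\delta$. A test errs if its target is attainable but none of its outputs has gain at least $\theta-2\delta$. While $\mathrm{OPT}\le v$, each error has conditional probability at most $T^{-2}$. This follows from the sub-Gaussian tail bound and from Lemma 4, respectively.

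We show below that $\mathrm{OPT}\le v$ holds until the first error. At most $T$ measurements and $T$ tests begin within the horizon. Errors therefore contribute at most $2U$ to the expected regret, and we now assume that none occurs.

If $\theta$ is attainable at a cap $b^*$ on the list of Find, then all tests at caps $b\ge b^*$ succeed. The binary search thus returns a set $X$ with
$$c(X)\le b^*,\qquad g(X)\ge\theta-4\delta.\tag{4}$$

**Lemma 5.** *In a completed phase with $\mathrm{OPT}\le v$ and no error, $f(\hat A)\ge\alpha_N\mathrm{OPT}-\gamma v$.*

*Proof.* We first free some budget in an optimal set $A^*$. If $|A^*|\le h$, call its arms $o_1,o_2,\dots$, and put $O=\emptyset$ and $b^*=0$.

Otherwise, split the $h$ most expensive arms of $A^*$ into $N$ blocks of $2N^4$ arms. By submodularity, deleting some block loses at most $\mathrm{OPT}/N$. Delete it, and call the surviving expensive arms $o_1,o_2,\dots$. Let $O$ consist of the arms of $A^*$ outside the $h$ most expensive. Let $y$ be the $h$-th largest cost in $A^*$, and put
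$$b^*=y\big(\lceil c(O)/(Ny)\rceil+N^3\big).$$
This cap has the form required by Find. Also $c(O)\le Nb^*$, and each arm of $O$ costs at most $b^*/N^3$. The deleted block costs at least $2N^4y\ge Nb^*-c(O)$.

In both cases, $O'=O\cup\{o_1,o_2,\dots\}$ satisfies
$$f(O')\ge(1-1/N)\mathrm{OPT},\qquad\sum_ic_{o_i}+Nb^*\le B.\tag{5}$$

Follow the branch whose target is $g(\{o_i\})$ for row $i$ and $\rho g(O)$ for a bundle, each rounded down to a multiple of $\delta$. Here $g$ refers to the base set of the current call. Unused rows get target zero.

By induction, every entry in row $i$ costs at most $c_{o_i}$, and every bundle costs at most $b^*$. Indeed, for a positive target, (5) shows that the required cap is on the list, and (4) then applies.

Let $A^\tau$ be the random set after pass $\tau$, and let $V_\tau=\mathbb Ef(A^\tau)$. Filling an entry with $X$ raises $\mathbb Ef(A)$ by exactly $g(X)/N$. Adding a bundle $X$ raises it by $g(X)$. Under the same $\chi_i$, every base set of pass $\tau$ is contained in $A^\tau$. Since $\rho\le1/N$, submodularity and (4) give
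$$\begin{aligned}V_\tau-V_{\tau-1}&\ge\rho\,\mathbb E\Big[\sum_if(o_i|A^\tau)+f(O|A^\tau)\Big]-5(h+1)\delta\\&\ge\rho\big(f(O')-V_\tau\big)-5(h+1)\delta.\end{aligned}$$
Iterating and using (5) yields $V_N\ge\alpha_N\mathrm{OPT}-5N(h+1)\delta$. Some realization has at least this value, and the final selection loses at most $2\delta$. The choice of $q$ completes the proof. ∎

*The case $r=0$.* Note that $\delta\le\gamma v\le\alpha v/8$. If LoadGreedy commits, then $\mathrm{OPT}\ge f(\hat A)\ge\alpha v/8$. Hence $\gamma v\le(\alpha_N-\alpha)\mathrm{OPT}$, and Lemma 5 gives $f(\hat A)\ge\alpha\,\mathrm{OPT}$. The remaining rounds add no α-regret.

If it does not commit, then $\alpha\,\mathrm{OPT}\le\hat f+2\gamma v<\alpha v/2$. So $\mathrm{OPT}\le v/2$, as the next phase requires.

A phase makes $O(1)$ calls to Find and $O(1)$ final measurements. Each call makes $O(\log m)$ tests, and each test makes $O(\log T)$ runs and measurements. Since $K\le\Phi$, the phase lasts at most $P(1+v^{-2})$ rounds, where $P=O(\Phi\ln^3(mT))$. Each round adds at most $v$ to the regret. Summing over the geometric sequence of values $v$ gives
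$$\sum_v\big(Pv+\min(vT,P/v)\big)\le2UP+4\sqrt{PT}.$$

*The case $r>0$.* Put $\alpha'=\alpha/(1-r\alpha)$, which is less than $1-1/e$ by assumption. In each round, independently, play each of $L_1,\dots,L_r$ with probability α. With the remaining probability, give the round to LoadGreedy, run with ratio $\alpha'$ on the other arms. If there are no other arms, play the empty list.

The restricted problem has parameter $\Phi_r$ in place of $\Phi_0$. Let $\mathrm{OPT}'$ be its optimum. The expected reward is at least
$$\alpha T\Big(\sum_{j\le r}f(L_j)+\mathrm{OPT}'\Big)$$
minus the regret bound for the restricted problem. By monotonicity and subadditivity, the sum in parentheses is at least OPT. ∎

### Proof of Corollary 1

For (a), Eq. (1) gives $\Phi_r\le\Phi_0\le(1+r/\beta^2)\Phi_r$. Apply Theorem 1 with index $r$ and Theorem 2 with index 0.

For (b), the sum $\psi$ does not increase when costs are raised. Lemma 1(c) gives $\Phi_0(c')\le12\Phi_0(c)$, and Theorem 2 gives the upper bound.

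For the lower bound, if $\Phi_r\ge\Phi_0/2$, apply Theorem 1 to $c$. Otherwise Eq. (1) gives $K\min(d,K)\ge\Phi_0/(2r)$, so $K$ is large. Put $k=\lfloor K/(2r+2)\rfloor$. The cheapest $(r+1)k$ arms each cost at most $2B/K$. Raise their costs to $B/k$ and all other costs to $B$. Then $\Phi_r(c')\ge k\min(d,k)=\Omega(\Phi_0(c))$, and Theorem 1 applies to $c'$. ∎

### Regret vs Computational Cost

Theorem 1 holds for all learners. It applies with $r=2$ at $\alpha=1-1/e$, and with $r=4$ at $\alpha=(1-1/e)/2$.

LoadGreedy shows what is statistically possible. It computes the expectations $\phi_a$ exactly, and its constants grow rapidly as α approaches $1-1/e$.

## Case Study: Random Reading Times

Yu, Fang, and Tao (2016) draw reading times from uniform and normal distributions. The next result covers the uniform distribution on $[0,1]$ and every fixed normal distribution truncated to $[0,1]$.

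**Corollary 2.** *Fix $0<\alpha<1-1/e$ and a density on $[0,1]$ bounded above and below by positive constants. Draw the $m$ costs independently from it. There is a constant $C$ such that, if $d\ge C$, $1\le B\le m/C$ and $T\ge12U^2m^2$, then with probability $1-o(1)$ as $m\to\infty$,*
$$\mathcal R_\alpha(c)=\tilde\Theta\Big(\sqrt{T\min\big(d\sqrt{mB},\ mB\big)}\Big).$$

*Proof.* Chernoff bounds and a union bound give $c_a=\Theta(a/m)$ for all $a\ge\ln m$, with probability $1-o(1)$. Hence $K=\Theta(\sqrt{mB})$, and $(r+2)K<m$ for $r=\lfloor1/\alpha\rfloor+1$ and large $C$.

The first arm of $L_{r+2}$ costs $O(K/m)=O(B/K)$. Lemma 1(a) gives $K_{r+1}=\Omega(K)$, so Corollary 1(a) applies.

A load that starts at index $s>K$ has at most $B/c_s=O(K^2/s)$ arms and ends before index $2s$. Thus arm $a>K$ has label $O(K^2/a)$. Therefore
$$K\min(d,K)\le\Phi_0=O\big(K\min(d,K)\log m\big).\qquad∎$$

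Up to logarithms, the regret for these costs stops growing with the number of topics once $d$ reaches $\sqrt{mB}$. The optimal unit-cost regret is then $\tilde\Theta(\sqrt{mT/B})$.

This proves the second row of the table in the introduction. The first row follows from Corollary 1(a). In the third row the load sizes are $K,1,1,\dots$. Theorem 2 with $r=1$ and Theorem 1 with $r=4$ both give $\sqrt{dT}$ up to logarithms, whatever the value of $K$.

## Conclusion and Future Work

We bounded the minimax α-regret of linear submodular bandits for an arbitrary cost vector in terms of the sizes of its successive loads. For fixed $\alpha<1-1/e$ and large $d$, $\Phi_0$ and $T$, the bounds match up to logarithms whenever the first $\lfloor1/\alpha\rfloor+2$ loads have comparable sizes. Under the same conditions on α, $d$, $\Phi_0$ and $T$, they also determine the best cost-monotone bound for every cost vector.

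Three questions remain open. The two theorems leave a gap of $e/(e-1)$ in $1/\alpha$. The upper bound does not cover $\alpha=1-1/e$ itself. We also have not shown that its rate can be attained in polynomial time.

## References

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1):48–77.

Badanidiyuru, A., and Vondrák, J. 2014. Fast algorithms for maximizing submodular functions. In *SODA*.

Bartlett, P. L.; Dani, V.; Hayes, T. P.; Kakade, S. M.; Rakhlin, A.; and Tewari, A. 2008. High-probability regret bounds for bandit online linear optimization. In *COLT*.

Chen, W., and Crawford, V. G. 2024. Linear submodular maximization with bandit feedback. arXiv:2407.02601.

Dani, V.; Hayes, T. P.; and Kakade, S. M. 2007. The price of bandit information for online optimization. In *NIPS*.

Ene, A., and Nguyen, H. L. 2019. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. In *ICALP*.

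Kveton, B.; Wen, Z.; Ashkan, A.; and Szepesvári, C. 2015. Tight regret bounds for stochastic combinatorial semi-bandits. In *AISTATS*.

Streeter, M., and Golovin, D. 2008. An online algorithm for maximizing submodular functions. In *NIPS*.

Streeter, M.; Golovin, D.; and Krause, A. 2009. Online learning of assignments. In *NIPS*.

Tajdini, A.; Jain, L.; and Jamieson, K. 2024. Nearly minimax optimal submodular maximization with bandit feedback. In *NeurIPS*. arXiv:2310.18465.

Takemori, S.; Sato, M.; Sonoda, T.; Singh, J.; and Ohkuma, T. 2020. Submodular bandit problem under multiple constraints. In *UAI*. arXiv:2006.00661.

Wagenmaker, A.; Katz-Samuels, J.; and Jamieson, K. 2021. Experimental design for regret minimization in linear bandits. In *AISTATS*. arXiv:2011.00576.

Wen, Y.; Han, Y.; and Zhou, Z. 2025. Optimal arm elimination algorithms for combinatorial bandits. arXiv:2510.23992.

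Yu, B.; Fang, M.; and Tao, D. 2016. Linear submodular bandits with a knapsack constraint. In *AAAI*, 1380–1386.

Yue, Y., and Guestrin, C. 2011. Linear submodular bandits and their application to diversified retrieval. In *NIPS*, 2483–2491.
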